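# A Derivative-Free Polynomial-Time Method for Solving Two Classes of Square Gaussian Random Systems of Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized method is given for two classes of $n$ real equations in $n$ unknowns. The first is the nonlinear May–Wigner model with independent components, squared-exponential covariance and any fixed coupling above the instability threshold. The second consists of Kostlan–Shub–Smale polynomial systems of any fixed degree $p\ge2$. With probability tending to one, the method returns a point from which Newton's iteration converges quadratically to a real root. In exact real arithmetic, it needs $n^{1+o(1)}$ evaluations of the system and $n^{o(1)}$ dense matrix operations, including singular value decompositions.

## 1. Introduction

We are concerned with finding a root of the square system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,\tag{1}$$

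when $n$ is large and only values of $F$ are available. The Jacobian of $F$ is denoted by $J$.

Su and Li [1] proposed a derivative-free Liu–Storey method for (1). As with the method of La Cruz et al. [2], either the residuals tend to zero along a subsequence or every limit point satisfies $F^TJF=0$. A definiteness assumption is then used to obtain a root. Birgin and Martínez [3] added random directions and reached stationary points of $\|F\|^2$, which need not be roots. In the worst case, exponentially many evaluations are unavoidable [4]. This raises the question of whether a *typical* large system, with neither monotonicity nor a uniformly nonsingular Jacobian, can be solved efficiently.

One standard model is

$$x-g\,G(x)=0,\qquad \mathbb E\,G_i(x)G_i(y)=n^{-1}e^{-\|x-y\|^2/2},\tag{2}$$

where the $G_i$ are independent centered Gaussian fields. It is a version of the nonlinear May–Wigner model of Fyodorov and Khoruzhenko [5]. For $g>1$, the mean number of roots grows exponentially. The number and stability of the roots of such models are studied in [5–7].

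A second model is the Kostlan–Shub–Smale ensemble [8] of independent centered Gaussian polynomials,

$$f_1(x)=\dots=f_n(x)=0,\qquad \mathbb E\,f_i(x)f_i(y)=(1+x^Ty)^p.\tag{3}$$

Smale's 17th problem [9] asks for an efficient algorithm for random polynomial systems. Over the complex numbers, it was solved by Beltrán and Pardo [10] and Lairez [11]. Over the reals, Montanari and Subag [12, 13] determined when Lipschitz algorithms can make the normalized residual small. In [14], they obtained roots in polynomial time when the unknowns outnumber the equations by order $\sqrt{n\log n}$, and for square systems when the largest degree exceeds about $n^2$. To our knowledge, no polynomial-time method has been given for square real systems of bounded degree, or for the roots of (2) with $g>1$.

We prove that, for fixed $g>1$ and fixed $p\ge2$, both (2) and (3) can be solved with probability tending to one by $n\exp(O(\ln^{2/3}n))$ evaluations. The running time is polynomial in exact real arithmetic, with the singular value decomposition as a basic operation.

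Orthogonal steps are due to Subag [15], and an initial fixed-point phase appears in [12]. We also use Gaussian conditioning, as in Bolthausen [16], and the evolution of resolvents under Gaussian increments, as in [17]. The difficulty for a square system is that each orthogonal step uses up an unknown. Our method perturbs the function values it reads, so that the Jacobian columns of the used directions stay random. All but $(\ln\ln n)^{O(1)}$ of these directions can then be recovered. The few remaining equations are handled by $n^{o(1)}$ trials, through a sprinkling argument of the kind used in percolation theory.

Section 2 describes the algorithm, Section 3 proves its convergence, and Section 4 removes the derivatives and counts the cost.

The Euclidean and operator norms are written $\|\cdot\|$. A vector or matrix is *standard* if its entries are independent $N(0,1/n)$. "W.h.p." means with probability tending to one, and $n$ is always sufficiently large. Constants may depend on $g$ or $p$.

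## 2. Algorithm

We treat both models in the form

$$F(x)=\varphi(\|x\|^2)x-Z(x),\qquad Z(x)=\sum_\beta\Big(\frac{\xi^{(|\beta|)}(0)}{\beta!}\Big)^{1/2}\chi_\beta x^\beta,\tag{4}$$

where the $\chi_\beta$ are independent standard vectors. Each component of $Z$ has covariance $\xi(x^Ty)/n$.

**Assumption 1.** One of the following holds.

- (MW) $\xi(s)=e^s$ and $\varphi(s)=e^{s/2}/g$, with $g>1$ fixed. Put $q_c=1$ and $q=1+2\ln g$.
- (KSS) $\xi(s)=(\ln^{-4}n+s)^p$ and $\varphi=0$, with a fixed integer $p\ge2$. Put $q_c=0$ and $q=1$.

Let $\mu=\varphi(q)$. The algorithm has a small constant $\kappa$ and a large constant $b$. The letter $L$ denotes a power of $\ln n$ that may change from line to line. **Its exponent never depends on $b$.**

One trial of the algorithm starts at $x_0=0$ and takes steps

$$x_{j+1}=x_j+\sqrt{h_j}\,u_j,\qquad 0\le j<T.$$

The $h_j$ are deterministic with sum $q$, and the $u_j$ are orthonormal. Put

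$$q_j=\|x_j\|^2,\qquad U_j=\operatorname{span}(u_0,\dots,u_{j-1}),\qquad \hat h_j=\max(h_j,1/n).$$

Let $V$ be the matrix with columns $u_j/\hat h_j^{1/2}$. With $Z^\circ$ and the projections $P_j$ specified below, set

$$R(x)=\mu x-Z^\circ(x),\qquad A_j=P_j\,DR(x_j):U_j^\perp\to\operatorname{range}P_j .$$

For a *scale* $\theta$, we always write $k=n\theta$ and $\ell=\ln k$. There are two kinds of steps at scale $\theta$.

*Null step.* Consider the span of the right singular vectors of $A_j$ with singular values at most $\theta k^{-1/20}$. Project a new standard vector onto this span and normalize it to get $u_j$. Abandon the trial if the span is zero.

*Correction with amplitude $\delta$ and offset $o$.* Put $h_j=\ell^2\delta^2/\theta$. Let $\Pi$ be the spectral projection of $A_jA_j^T$ for $[0,\kappa^2\theta^2]$, extended by zero outside the range of $P_j$. With a new standard vector $\chi$, compute

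$$e=P_j(R(x_j)+o+h_j\chi),\qquad w=-A_j^+(I-\Pi)e.\tag{5}$$

Abandon the trial if $\|w\|^2>\ell^{-3/2}h_j$. Otherwise, take the step $w+(h_j-\|w\|^2)^{1/2}u$, where $u$ is chosen as in a null step. The *remainder* $z=e+A_j(x_{j+1}-x_j)$ lies in the range of $\Pi$.

The scales are $\theta_0=(q-q_c)/4,\ \theta_0/2,\ \theta_0/4,\dots$, ending with the first one for which $k\le\sqrt{\ln n}$. At this last scale, define

$$\delta_0=\theta\ell^{-3},\qquad \delta_{i+1}=\ell^2\delta_i^2/\theta .$$

Let $K$ be the first index with $\varepsilon:=n\delta_K\le\ln^{-b}n$. Then $K=O(\ln\ln\ln n)$ and $\varepsilon\ge\ln^{-2b-1}n$. Put $\bar q=q-\sum_{i=1}^K\delta_i$ and $S=\lceil\ln^8n\rceil$.

**Algorithm 1.**

*Step 0.* Split the Gaussian matrix $DZ(0)$ by conditional sampling, so that

$$Z(x)=Z^\circ(x)-\bar q^{-1/2}\sum_{i=0}^K\delta_iW_ix,$$

where the $W_i$ are independent standard matrices, independent of $Z^\circ$. Then run $N=\lceil\exp(\ln^{2/3}n)\rceil$ trials of Steps 1–4, each with new random seeds.

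*Step 1.* In case (MW), first take $S$ steps with $q_{j+1}=e^{q_j-1}$. Here $u_j$ is the normalized projection of $y_j-y_{j-1}$ onto $U_j^\perp$, where $y_{-1}=0$ and $y_j$ is $Z^\circ(x_j)$ plus $\ln^{-20}n$ times a new standard vector. Follow these by one step in a random orthogonal direction to $\|x\|^2=1+1/S$.

In both cases, take $S$ equal null steps at scale $\theta_0$. Their length is fixed by the condition $\sum_{j<T}h_j=q$.

*Step 2.* At each scale, take $\lceil\ell^8\rceil$ null steps with $h_j=\theta/\lceil\ell^8\rceil$. Except at the last scale, follow them by a correction with amplitude $\theta\ell^{-3}$ and offset zero.

Call an index *old* if it belongs to Step 1 or to a scale with $k\ge\ln^{10b}n$. Let $\mathcal S$ consist of the vectors $\alpha\in\mathbb R^T$ that are supported on old indices and satisfy $\sum\alpha_l=0$. Let $r$ be the first index at a scale with $k\le\ln^{100}n$, and call that scale $\eta_0$. At index $r$, compute

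$$C=DR(x_r)V|_{\mathcal S}.$$

We take $P_j=I$ for $j<r$. For $j\ge r$, $P_j$ is the orthogonal projection $P$ onto $(\operatorname{range}C)^\perp$.

*Step 3.* Let $\bar x$ be the current point, so that $\|\bar x\|^2=\bar q$. Put $\gamma_i=W_i\bar x/\sqrt{\bar q}$ and $o_0=0$. For $i=0,\dots,K-1$, make a correction at the last scale with amplitude $\delta_i$ and offset $o_i+\delta_i(I-\Pi_i)\gamma_i$, where $\Pi_i$ is its projection. If $z_i$ is its remainder, set

$$o_{i+1}=o_i+\delta_i(I-\Pi_i)\gamma_i-z_i.\tag{6}$$

*Step 4.* Starting from $\hat x=x_T$, perform $\lceil\ln^2n\rceil$ iterations of $x\leftarrow x-J(\hat x)^{-1}F(x)$. Return $x$ if

$$\|x\|^2<q+1,\qquad \|F(x)\|<n^{-5},\qquad \|J(x)^{-1}\|<n^2.\tag{7}$$

The schedule gives $T=O(\ln^9n)$, and only $O((\ln\ln n)^9)$ indices are not old. Old indices satisfy $h_l\ge\varepsilon^{-4}/n$. All indices satisfy $h_l\ge\varepsilon/n$ and $q-q_l\le Lh_l$.

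From now on, $\xi$ denotes the covariance function of $Z^\circ$. Only its linear coefficient has changed, by $O(L/n^2)$. In the analysis, an abandoned trial is continued in random orthogonal directions.

The following lemma describes the field in the coordinates of a trial. For $a\in\mathbb R^T$, let $Ua=\sum a_ju_j$, and let $a^{(j)}$ be obtained from $a$ by setting $a_j,a_{j+1},\dots$ to zero.

**Lemma 1.** *On an enlarged probability space, for $w\perp U_T$,*

$$Z^\circ(Ua+w)=\zeta(a)+\sum_ja_jB(a^{(j)})u_j+B(a)w+Q_a(w,w)+O(\|w\|^3).\tag{8}$$

*Here $\zeta$, $B$, $Q$ and the collection of seeds and matrices $W_i$ are independent, with the following laws.*

- *$\zeta$ is distributed as the part of the series (4), in $T$ variables, formed by the constant term and the monomials whose last variable has exponent at least two.*
- *The $n\times n$ entries of $B$ are independent centered Gaussian fields with covariance $\xi'(a^Ta')/n$.*
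- *For fixed $a$, $Q_a$ is the quadratic map of a tensor with independent $N(0,\xi''(\|a\|^2)/(2n))$ entries.*

*Proof.* Condition on the seeds and the $W_i$. The vector $u_j$ is determined by $Z^\circ$ and $DZ^\circ$ on $U_j$. In an orthonormal basis extending $u_0,\dots,u_{j-1}$, these data are the coefficients of total degree at most one in the other variables.

Orthogonal maps fixing $U_j$ preserve the joint Gaussian law of the remaining coefficients. By induction, given the data, those coefficients are independent with their original laws in a basis extending $u_0,\dots,u_j$.

Now group the monomials. The coefficients of $a^\beta$ times one later variable form a Gaussian linear map on the complement of $U_m$, where $m$ is the least index with $\beta$ supported in $\{0,\dots,m-1\}$. Extend this map to $U_m$ by independent Gaussian *filler* variables. The resulting maps are the coefficients of $B$. The other monomials in $a$ give $\zeta$. The terms quadratic in $w$, extended in the same way, give $Q$. Summing the series gives the covariances. ∎

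Put $\hat a=(\sqrt{h_j})_j$, $M_j=\mu I-B(\hat a^{(j)})$ and $M=M_T$. Then

$$A_j=P_jM_j|_{U_j^\perp},\qquad R(x_{j+1})=R(x_j)+\sqrt{h_j}M_ju_j-\zeta_j.\tag{9}$$

The increments $\zeta_j=\zeta(\hat a^{(j+1)})-\zeta(\hat a^{(j)})$ are independent, and each is $O(h_j)$ times a standard vector.

Call a vector *free* if it is a function of $\zeta$, the seeds and the $\gamma_i$. Given $Z^\circ$ and the seeds, the $\gamma_i$ are independent standard vectors. Within one trial they may therefore be treated as further seeds.

Let $\mathcal H_j$ be generated by the free vectors and by $B$ on the first $j$ coordinates. Then $u_j$ is $\mathcal H_j$-measurable. The difference $M_{j+1}-M_j$ is $\sqrt{s_j}$ times a standard matrix independent of $\mathcal H_j$, where $s_j=\xi'(q_{j+1})-\xi'(q_j)$. If $j_0$ is the first index of Step 2, then $s_j\asymp h_j$ for $j\ge j_0$. Finally, $(M-M_l)u_l$ consists of filler variables only.

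## 3. Convergence Property

Assumption 1 is in force throughout this section. Besides Gaussian concentration and the Gaussian Poincaré inequality, we use three known facts.

(G1) If $H$ is standard and $D_1,D_2$ are fixed, then, with probability at least $1-e^{-t^2/2}$,
$$\sqrt n\,\|D_1HD_2\|\le\|D_1\|_F\|D_2\|+\|D_1\|\|D_2\|_F+t\|D_1\|\|D_2\|.$$
This is Chevet's inequality with concentration [18].

(G2) A $d\times d$ matrix with independent Gaussian entries of variance $\sigma^2$ and arbitrary means satisfies $\mathbb P(\sigma_{\min}\le t)\le2.35\,t\sqrt d/\sigma$ [19].

(G3) On a fixed ball, the first three derivatives of $F$ and $Z^\circ$ have multilinear norms $O(1)$ w.h.p. This follows from the Sudakov–Fernique inequality [18], since the relevant processes have $O(n^{-1/2})$-Lipschitz canonical metrics on bounded subsets of $\mathbb R^{O(n)}$.

By (G1), w.h.p. all the matrices $B(\hat a^{(j)})$ and their first and second partial derivatives have norm $O(1)$.

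For a matrix $A$, define

$$\mathcal E_\eta(A,y)=\eta\,y^T(AA^T+\eta^2)^{-1}y=\min_w\big(\eta\|w\|^2+\eta^{-1}\|y-Aw\|^2\big),$$

$$m_\eta(A)=\frac\eta n\operatorname{tr}(AA^T+\eta^2)^{-1},\qquad [y]_{A,\eta}=\sup_{\omega\ge\eta}\mathcal E_\omega(A,y)^{1/2}.$$

Thus $[y]_{A,\eta}\le\|y\|/\sqrt\eta$. Multiplying $\eta$ by $t\ge1$ changes $\mathcal E_\eta$ and $m_\eta$ by a factor of at most $t$. Deleting a row or column changes $m_\eta$ by at most $2/(n\eta)$. Also, for $\eta'>\eta$,

$$\#\{\text{eigenvalues of }AA^T\text{ in }[0,\eta'^2]\}\ge n\eta\big(m_\eta-2m_{\eta'}\eta/\eta'\big).\tag{10}$$

**Lemma 2.** *Let $k=n\theta$ be large and $\eta_-=\theta k^{-1/10}$. Suppose that $A_0$ is a fixed $n_1\times n_2$ matrix with $0\le n_1-n_2\le k^{1/10}$, and that $m_\eta(A_0)=O(k^{1/10})$ for $\eta\ge\eta_-$. Let $A=A_0+\sqrt sH$, with $H$ standard and $s=O(\theta)$, and put $\omega=\eta+s\,\mathbb Em_\eta(A)$. For fixed $y\ne0$, with probability at least $1-e^{-\sqrt k}$, the ratios*

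$$\frac{\mathcal E_\eta(A,y)}{\mathcal E_\omega(A_0,y)},\qquad\frac{m_\eta(A)}{m_\omega(A_0)},\qquad\frac{\mathbb Em_\eta(A)}{m_\omega(A_0)}$$

*equal $1+O(k^{-1/8})$ for all $\eta\ge\eta_-$.*

*Proof.* Let $\mathcal A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, and define $\mathcal A_0$ likewise. Put $\mathcal G=(\mathcal A-i\eta)^{-1}$, $m=m_\eta(A)$ and $\bar m=\mathbb Em$. Identifying $y$ with $(y,0)$, we have

$$y^T\mathcal Gy=i\mathcal E_\eta,\qquad\|\mathcal Gy\|^2=\mathcal E_\eta/\eta.$$

Differentiation shows that $\ln\mathcal E_\eta$ and $\ln m$ are Lipschitz functions of $\sqrt nH$ with constant $\sigma=\sqrt{s/n}/\eta=O(k^{-0.4}\eta_-/\eta)$. In particular, $\operatorname{Var}m\le2\sigma^2\bar m^2$.

Gaussian integration by parts gives

$$(\mathcal A_0-i\omega)\mathbb E\mathcal G=I+\mathbb E[\Delta\mathcal G],\qquad
\Delta=\frac sn\begin{pmatrix}\operatorname{tr}\mathcal G_{22}\,I&\mathcal G_{21}^T\\\mathcal G_{12}^T&\operatorname{tr}\mathcal G_{11}\,I\end{pmatrix}-is\bar mI .$$

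Here $\|\Delta\|\le s|m-\bar m|+s(n_1-n_2+1)/(n\eta)$. Write $\mathcal E^0=\mathcal E_\omega(A_0,y)$. The Cauchy–Schwarz inequality and $\omega\ge\max(\eta,s\bar m)$ yield

$$|\mathbb E\mathcal E_\eta-\mathcal E^0|\le\Big(\frac{\mathbb E\|\Delta\|^2}{\omega\eta}\,\mathcal E^0\,\mathbb E\mathcal E_\eta\Big)^{1/2}
=O(k^{-0.35})(1+\sqrt{\bar m})(\mathcal E^0\,\mathbb E\mathcal E_\eta)^{1/2}.$$

Summing over a basis gives the same inequality for $\bar m$ and $m_\omega(A_0)$. This first implies $\bar m=O(k^{1/10})$, and then a relative error $O(k^{-0.3})$ in both expectations.

Finally, apply concentration to the logarithms, with deviation $k^{-1/8}$, on the grid $\eta_-(1+k^{-1/8})^i$, $i\ge0$. The failure probabilities are $2\exp(-\Omega(k^{0.55}\eta^2/\eta_-^2))$, and their sum is below $e^{-\sqrt k}$. Between grid points, the quantities and their expectations vary by factors of at most $1+k^{-1/8}$. ∎

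We apply this lemma to four sequences of matrices:

$$A_j,\qquad M_j,\qquad M_j^T,\qquad \tilde A_j=M_j|_{U_{\min(j,r)}^\perp}.$$

For the last three, the scale is regarded as frozen at $\eta_0$ from index $r$ on. For the first, a vector $y$ is always replaced by $P_jy$.

**Lemma 3.** *There is a constant $c>0$, independent of $\kappa$ and $b$, such that for $\kappa\le c/2$ the following statements hold w.h.p. as long as the trial is not abandoned. Here $(\mathsf A_j)$ is any of the four sequences.*

*(i) For $j\ge j_0$ and $\eta\ge2\theta k^{-1/10}$, $m_\eta(\mathsf A_j)=O(1)$. The span used in a null step is nonzero. In Step 1, its dimension is at least $n^{4/5}$.*

*(ii) Given at most $L$ vectors $y$, each $\mathcal H_j$-measurable for some $j\ge j_0$,*

$$[y]_{\mathsf A_t,\eta}\le2[y]_{\mathsf A_j,\ \eta+c(q_t-q_j)}\tag{11}$$

*holds for $t=T$ and $\eta=\eta_0$. For $(A_j)$, it also holds when $t\ge j$ is a correction index or $T$, and $\eta$ is $\kappa$ times the scale at $t$.*

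*Proof.* (i) Apply Lemma 2 at scale $\theta_0$ with $A_0=\mu I$ and $s=\xi'(q_j)$. This gives

$$1-\eta/\omega=(1+O(k^{-1/8}))\,s/(\mu^2+\omega^2).$$

During the null steps of Step 1, $s-\mu^2\ge1/L$. At $j_0$, this difference is bounded below by a positive constant. Hence $\omega^2\ge(s-\mu^2)/2$ and $\omega\le\eta+\sqrt{2s}$.

For bounded $\eta\ge\eta_-$, the number $m_\eta(M_j)\sim\omega/(\mu^2+\omega^2)$ therefore lies between $1/L$ and $L$. At $j_0$, it lies between positive constants. Deleting at most $T$ columns preserves these bounds, and (10) gives the assertion about Step 1.

From $j_0$ on, we maintain two bounds, where $\eta_-$ belongs to the scale of the last step taken:

$$m_\eta\le C_0\quad(\eta\ge\eta_-),\qquad m_\eta\ge c_0\quad(\eta_-\le\eta\le2q+C_1(q-q_j)).$$

In one step, Lemma 2 first propagates the upper bound. It then gives $\eta\le\omega\le\eta+C_1h_j$ for a suitable constant $C_1$, which propagates the lower bound.

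When the scale changes, $\eta_-$ drops by a factor of less than two. The bounds on $m_\eta$ and $\mathbb Em_\eta$ extend to the new range within a factor of two. Hence Lemma 2 applies, and $\omega\gtrsim h_j$ exceeds the former $\eta_-$. The original bounds are therefore recovered.

The hypothesis $n_1-n_2\le k^{1/10}$ holds throughout. Indeed, $n_1-n_2\le T$ always, and for $A_j$ with $j\ge r$ it is $O((\ln\ln n)^9)$. Each step, including its column deletion, changes $c_0$ and $C_0$ by a factor $1+O(k^{-1/8})$. The row deletion at $r$ changes them by $o(1)$. Since the sum of $\ell^8k^{-1/8}$ over the scales is $o(1)$, the total change is $o(1)$. Inequality (10) gives $\Omega(k^{0.9})$ small eigenvalues, which is more than $n_1-n_2$. Hence the span is nonzero.

(ii) Put $\eta_i=\eta+c(q_t-q_i)$ for $j\le i\le t$. For small $c$, the lower bound on $m$ shows that the map $\eta\mapsto\omega$ of Lemma 2 sends $[\eta_{i+1},\infty)$ into $[\eta_i,\infty)$. Each Gaussian increment therefore costs a factor $1+O(k^{-1/8})$ in (11). By the variational formula for $\mathcal E$, the projection $P$ costs nothing.

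Deleting the direction $u_i$ multiplies $\mathcal E_\omega$ by at most $(1-\lambda)^{-1}$, where

$$\lambda=(A_iu_i)^T(A_iA_i^T+\omega^2)^{-1}A_iu_i.$$

Since $\kappa\le c/2$, we have $\omega\ge\eta_i\ge\kappa\theta$ at step $i$. Thus $\lambda=O(k^{-1/10})$ for a null step and $\lambda=O(\ell^{-3/2})$ for a correction. These numbers have sum $o(1)$. A union bound applies because $k\ge\frac12\sqrt{\ln n}$ at every scale. ∎

We fix $\kappa=c/100$. Taking $j=j_0$ in (11) shows that

$$[y]_{\mathsf A_t,\eta}=O(\|y\|)\quad\text{for free }y.\tag{12}$$

For the analysis only, we add one more correction at $\hat x$, with index $i=K$. It omits the noise in (5), takes no step, and has remainder $z_K=\Pi_Ke$. Formula (6) then defines $o_{K+1}$.

**Lemma 4.** *W.h.p. the trial is not abandoned. At each correction of amplitude $\delta$,*

$$[e]_{A_j,\kappa\theta}=O(\delta),\qquad\|z\|=O(\delta\sqrt\theta),\qquad\operatorname{rank}\Pi=O(k),$$

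*and $e=P_j(y'+y'')$ with $y'$ free, $\|y'\|=O(\delta)$ and $\|y''\|=O(\delta\sqrt\theta)$. Moreover,*

$$[A_ju_j]_{A_j,\kappa\theta}=O(\sqrt\theta)\qquad(j_0\le j<T).\tag{13}$$

*Proof.* Consider the first $S$ steps in case (MW). The recursion gives $1-q_j\asymp1/(j+1)$ and $h_j\asymp(j+1)^{-2}$. Put $\Delta_0=Z^\circ(0)$ and

$$\Delta_{j+1}=Z^\circ(x_{j+1})-Z^\circ(x_j)=\sqrt{h_j}B(\hat a^{(j)})u_j+\zeta_j.$$

The choice of $u_j$ uses $B$ only through its action on $U_j$. Thus the $\Delta_j$ are successive independent isotropic Gaussian vectors, with $\mathbb E\|\Delta_j\|^2=\mu^2h_j+O(L/n^2)$ for $j<S$. Consequently,

$$\mu\sqrt{h_j}u_j=\Delta_j+O(\ln^{-20}n),\qquad R(x_S)=-\Delta_S+O(\ln^{-12}n)=O(\ln^{-4}n).$$

The next step has length $O(\ln^{-4}n)$. In case (KSS), $\|R(0)\|=O(\ln^{-4}n)$ from the start. By (9), the $S$ null steps add $O(Sn^{-1/20}+S^{-1/2})$ to the residual, and the null steps at the first scale of Step 2 add a term of the same order. At the first correction, therefore, $\|e\|=O(\ln^{-4}n)$, and so $[e]_{A_j,\kappa\theta}\le\delta$.

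Suppose that $[e]_{A_j,\kappa\theta}\le\delta$ at a correction of Step 2. The singular value decomposition gives

$$\|w\|^2\le\frac{2\delta^2}{\kappa\theta}=O(\ell^{-2}h_j),\qquad\|z\|\le(\sqrt{2\kappa}+o(1))\,\delta\sqrt\theta.\tag{14}$$

So the trial continues. By (9), the next vector $e$ is the projection of a sum of three terms:

- the remainder $z$;
- the first-order errors of the null steps, of total norm $O(\ell^4k^{-1/20}\theta^{3/2})$;
- a free vector of norm $O(\theta\ell^{-4})$.

The last two contribute $o(\delta)$ to the next value of $[e]$, the free vector by (12). By (11), $z$ contributes at most $2\|z\|/\sqrt{c\theta/2}\le(0.4+o(1))\delta$. The next amplitude is at least $\delta/2$, so the induction continues through the last scale.

In Step 3, the term $\delta_i(I-\Pi_i)\gamma_i$ contributes $O(\delta_i)$ by (12), and $\|\Pi_i\gamma_i\|=O(\sqrt\theta)$. After correction $i$, (6) and (9) give

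$$P(R(x_{j+1})+o_{i+1})=-P(h_j\chi+\zeta_j),\qquad h_j=\delta_{i+1}.$$

This is the projection of a free vector of norm $O(\delta_{i+1})$. Hence the bounds, including (14) up to constants, hold for all $i\le K$.

The rank bound follows from Lemma 3(i). Estimate (13) is immediate for a null step, and follows from $\sqrt{h_j}A_ju_j=z-e$ for a correction. ∎

Euclidean norms are too crude for Step 4. We use instead

$$\|v\|_X=\|(M^TM+\eta_0^2)^{1/4}v\|,\qquad\|y\|_Y=\|(MM^T+\eta_0^2)^{-1/4}y\|.$$

Since $1/n\le\eta_0\le L/n$, we have $\|v\|\le\sqrt n\|v\|_X$ and $\|y\|_Y\le\sqrt n\|y\|$. Also, $\|y\|_Y^2\asymp\int_{\eta_0}^\infty\mathcal E_\omega(M,y)\,d\omega/\omega$. Using $\|M\|=O(1)$ and Lemma 3(i), we obtain

$$[y]_{M,\eta_0}\le\|y\|_Y\le L[y]_{M,\eta_0},\qquad\operatorname{tr}(MM^T+\eta_0^2)^{-1/2}\le Ln.\tag{15}$$

By (11) and (12),

$$\|y\|_Y\le L\|y\|/\hat h_j^{1/2}\ \ (y\ \mathcal H_j\text{-measurable}),\qquad\|y\|_Y\le L\|y\|\ \ (y\text{ free}).\tag{16}$$

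By (G1), when (15) holds, a standard matrix $H$ independent of $M$ satisfies

$$\|H\|_{X\to Y}\le L\sqrt n\quad\text{with conditional probability at least }1-n^{-10}.\tag{17}$$

Let $B_j'[a]$ and $B_j''[a,a']$ be the derivatives of $a\mapsto B(a^{(j)})$ at $\hat a$. Let $\mathcal Y=\ker A_T^T\subset\operatorname{range}P$.

**Lemma 5.** *W.h.p., for all indices and all vectors,*

*(a) $\|M^{-1}\|_{Y\to X}\le L$ and $|u_l^Tv|\le L\|v\|_X/\hat h_l^{1/2}$;*

*(b) $\|u_l\|_X+\|M_lu_l\|_Y\le L\hat h_l^{1/2}$;*

*(c) $\|B'_j[a]u_j\|_Y\le L\big(\|a\|+|a^T\hat a^{(j)}|/\hat h_j^{1/2}\big)$;*

*(d) $\|P_{\mathcal Y}y\|\le Ln^{-1/2}\|y\|_Y$;*

*(e) $\|w\|_X+\|\alpha\|\le L\|Mw+C\alpha\|_Y$ for $w\perp U_r$ and $\alpha\in\mathcal S$.*

*Proof.* By (G2), $\sigma_{\min}(M)\ge1/(n\ln n)$ w.h.p., which gives the first part of (a). The second part is (16) for the sequence $M_j^T$.

*Parts (b) and (c) for indices below $r$.* For indices below $j_0$, we have $h_l\ge1/L$, and the bounds on $M_lu_l$ and $B_j'[a]u_j$ follow from (16). For $j_0\le l<r$, we have $\mathcal E(M_l,\cdot)\le\mathcal E(A_l,\cdot)$. Thus (13), (11) and (15) bound $\|M_lu_l\|_Y$.

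For every $l$, the filler vector $(M-M_l)u_l$ is conditionally Gaussian and independent of $M(I-u_lu_l^T)$. Replacing $M$ by that matrix increases the $Y$-norm and changes the trace in (15) by at most $1/\eta_0$. Hence

$$\|(M-M_l)u_l\|_Y\le L\hat h_l^{1/2}.\tag{18}$$

Together with (a), this proves (b) for $l<r$.

For $t\ge j\ge j_0$, Gaussian regression gives

$$B_j'[a]=\frac{\xi''(q_j)}{\xi'(q_t)}\,(a^T\hat a^{(j)})(\mu I-M_t)+H[a].\tag{19}$$

Here $H[a]$ is linear in $a$, is independent of $M_t$, and is $O(\|a\|)$ times a standard matrix. It suffices to bound $H[a]u_j$ for coordinate vectors $a$.

For $j<r$, take $t=j$. The first term of (19), applied to $u_j$, is bounded by (16). Define norms $X_j,Y_j$ with $(M_j,\theta)$ in place of $(M,\eta_0)$. By (13) and the analogue of (15),

$$\|u_j\|_{X_j}^2\le\theta+\|M_ju_j\|_{Y_j}^2\le L\theta.$$

By (G1), $\|H\|_{X_j\to Y_j}\le L/\sqrt\theta$. Therefore $[Hu_j]_{M_j,\theta}\le L$. Since $Hu_j$ is $\mathcal H_j$-measurable, (11) gives $\|Hu_j\|_Y\le L$. This proves (c) for $j<r$.

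Differentiating (8) gives, for $l<t$,

$$DR(x_t)u_l=M_lu_l-\partial_l\zeta(\hat a^{(t)})-\sum_{l<j<t}\sqrt{h_j}\,B_j'[e_l]u_j,\tag{20}$$

where $e_l$ is the $l$th coordinate vector. With $t=r$, we obtain $\|C\alpha\|_Y\le L\|\alpha\|$.

*Part (d).* For any $y$, $\|P_{\mathcal Y}y\|^2\le\eta_0\mathcal E_{\eta_0}(A_T,Py)$. Hence (11) and (13) give $\|P_{\mathcal Y}M_lu_l\|\le L(\hat h_l/n)^{1/2}$; for $l<j_0$, use $\|M_lu_l\|=O(1)$ instead of (13). The filler vector satisfies the same bound, because it is independent of $\mathcal Y$ and $\dim\mathcal Y\le L$.

Write $y=Mv$. Since $\mathcal Y\perp MU_T^\perp$,

$$P_{\mathcal Y}y=\sum_l(u_l^Tv)P_{\mathcal Y}Mu_l,$$

and (a) proves (d). The same argument, with the sequence $\tilde A_j$ and the indices $l<r$, proves (d) for $\tilde{\mathcal Y}=(MU_r^\perp)^\perp$.

*Part (e).* Let $c_l$ be the coefficient of $a_l^2$ in $\zeta$. For arbitrary vectors $t_l$, consider the following shift of the underlying Gaussian variables:

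- add $t_l$ to $c_l$;
- subtract $\sum_lh_lt_l$ from the constant term of $\zeta$;
- add $\sum_{l\ge j}h_lt_l$ to the noise in each observed value of $Z^\circ(x_j)$.

No noisy observation changes. Both $\xi(0)$ and $\xi''(0)$ are at least $1/L$, and the noise level at index $j$ is at least $(q-q_j)/L$. So the squared Cameron–Martin norm of the shift is at most $Ln\sum\|t_l\|^2$.

Conditionally on all variables invariant under these shifts, the matrix $(c_l)$ is therefore Gaussian with covariance at least $I/(Ln)$. We may write

$$(c_l)=c'+\Gamma,\tag{21}$$

where $\Gamma$ has independent $N(0,1/(Ln))$ entries and is independent of $c'$ and of the invariant variables. The trial reads $\Gamma$ only through $C$, and thus only through $\Gamma|_{\mathcal S}$.

In particular, $\tilde{\mathcal Y}$ and $C+2\Gamma|_{\mathcal S}$ are jointly independent of $\Gamma$. Since $\dim\tilde{\mathcal Y}\ge\dim\mathcal S$, (G2) gives $\|P_{\tilde{\mathcal Y}}C\alpha\|\ge\|\alpha\|/(L\sqrt n)$. Project $Mw+C\alpha$ onto $\tilde{\mathcal Y}$ and use (d) to bound $\|\alpha\|$. Then (a) bounds $\|w\|_X$. This proves (e).

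*Parts (b) and (c) for indices $j\ge r$.* Lemma 4 and (16) show that $PM_ju_j=Py$ for some $y$ with $\|y\|_Y\le L/\sqrt n$. By (18), the same is true of $PMu_j$. Part (e) gives $\|u_j\|_X\le L/\sqrt n$. Since $\|Mu_j\|_Y\le\|u_j\|_X$, (b) follows.

For (c), take $t=T$ in (19). Bound the first term by $\|y\|_Y\le\sqrt n\|y\|$, and the second by (17) and (b). ∎

Define the shifted map

$$\tilde F(x)=\varphi(\|x\|^2)x-Z^\circ(x)+o_{K+1},\qquad\tilde J=D\tilde F(\hat x).$$

**Lemma 6.** *W.h.p., for all $v,v'$ and all $\alpha\in\mathcal S$,*

$$\|D^2\tilde F(\hat x)[v,v']\|_Y\le Ln\|v\|_X\|v'\|_X,\qquad\|D^2\tilde F(\hat x)[V\alpha,v']\|_Y\le L\varepsilon^2n\|\alpha\|\|v'\|_X,\tag{22}$$

$$\|\tilde J^{-1}\|_{Y\to X}\le L\varepsilon^{-1/2}.\tag{23}$$

*Moreover, there are $w_*$ and $\alpha_*\in\mathcal S$ such that*

$$\|w_*\|_X\le L\varepsilon/n,\qquad\|\alpha_*\|\le L/n,\qquad\|\tilde F(\hat x)+\tilde J(w_*+V\alpha_*)\|_Y\le L\varepsilon^2/n.\tag{24}$$

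*Proof.* Write $v=Ua+w$ and $v'=Ua'+w'$, with $w,w'\perp U_T$. By (8),

$$\begin{aligned}D^2Z^\circ(\hat x)[v,v']={}&D^2\zeta(\hat a)[a,a']+\sum_j\big(a_j'B_j'[a]+a_jB_j'[a']+\sqrt{h_j}B_j''[a,a']\big)u_j\\&+B_T'[a]w'+B_T'[a']w+2Q_{\hat a}(w,w').\end{aligned}$$

By (16), the terms with $\zeta$ and $B''_j$ have $Y$-norm at most $L\|a\|\|a'\|$. The terms with $B_j'$ and $j<T$ are bounded by Lemma 5(c). By (19) and (17),

$$\|B_T'[a]\|_{X\to Y}\le L(\sqrt n\|a\|+n|a^T\hat a|).$$

The tensor $Q_{\hat a}$ is independent of $M$. By (15), its squared Frobenius norm in the weighted coordinates has conditional mean at most $Ln^2$. Hence $\|Q_{\hat a}\|_{X\times X\to Y}\le Ln$ w.h.p.

If $\|v\|_X\le1$, Lemma 5(a,b) gives

$$|a_l|\le L/\hat h_l^{1/2},\qquad|a^T\hat a^{(j)}|\le L,\qquad\|w\|_X\le L.$$

This proves the first bound of (22) for $Z^\circ$.

Suppose next that $v=V\alpha$, with $\alpha\in\mathcal S$ and $\|\alpha\|\le1$. Then $w=0$, $\|a\|\le\varepsilon^2\sqrt n$ and $|a^T\hat a^{(j)}|\le L$. For every $j$ that is not old, $a_j=a^T\hat a^{(j)}=0$, and also $a^T\hat a=0$. For $\|v'\|_X\le1$, the terms above are thus bounded by $L\sqrt n\|a\|+L\sum_{j\text{ old}}h_j^{-1}\le L\varepsilon^2n$.

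The radial part of $\tilde F$ has second derivative

$$2\varphi'(q)\big[(v^Tv')\hat x+(\hat x^Tv)v'+(\hat x^Tv')v\big]+4\varphi''(q)(\hat x^Tv)(\hat x^Tv')\hat x.$$

It satisfies both bounds, because $\|\hat x\|_Y\le L$ by (16), $|\hat x^Tv|\le L\|v\|_X$, and $\hat x^TV\alpha=0$ on $\mathcal S$. This proves (22).

Next, $\tilde J=DR(\hat x)+2\varphi'(q)\hat x\hat x^T$. Formula (20) and Lemma 5 give

$$\|\tilde JV\beta\|_Y\le L\|\beta\|\quad(\beta\in\mathbb R^T),\qquad\|\tilde JV\alpha-C\alpha\|_Y\le L\varepsilon^2\|\alpha\|\quad(\alpha\in\mathcal S).\tag{25}$$

For the second bound, subtract (20) at $t=r$ from (20) at $t=T$. The change in $\partial_l\zeta$ is a free vector of norm at most $L/\sqrt n$. In the remaining sum, $j\ge r$, so $\sqrt{h_j}\le L/\sqrt n$ and $a^T\hat a^{(j)}=0$.

To prove (23), let $y=\tilde J(w+V\alpha+V\beta)$, with $w\perp U_T$, $\alpha\in\mathcal S$ and $\beta\perp\mathcal S$. By (20) and (21), $\Gamma$ enters $\tilde JV$ as $-2\Gamma\Lambda$, where $\Lambda=\operatorname{diag}(h_l/\hat h_l)^{1/2}$. The matrix $\Lambda$ preserves $\mathcal S$ and $\mathcal S^\perp$, and $\Lambda\ge\sqrt\varepsilon I$. The block $\Gamma|_{\mathcal S^\perp}$ is independent of $\mathcal Y$ and of all the other terms. Since $\dim\mathcal Y\ge\dim\mathcal S^\perp$, (G2) gives

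$$\|P_{\mathcal Y}\tilde JV\beta\|\ge\sqrt\varepsilon\,\|\beta\|/(L\sqrt n).$$

The projection $P_{\mathcal Y}$ annihilates $\tilde Jw=Mw$ and $C\alpha$. Hence Lemma 5(d,e) and (25) yield

$$\|\beta\|\le L\varepsilon^{-1/2}(\|y\|_Y+\varepsilon^2\|\alpha\|),\qquad\|w\|_X+\|\alpha\|\le L(\|y\|_Y+\|\beta\|+\varepsilon^2\|\alpha\|).$$

For large $b$, the terms with $\varepsilon^2\|\alpha\|$ can be absorbed. Lemma 5(b) now gives (23).

Finally, let $w_*$ be the vector $w$ of the additional correction $K$. By (6),

$$P(\tilde F(\hat x)+Mw_*)=0,\qquad PMw_*=z_K-e.$$

The second identity, Lemma 4 and Lemma 5(e) give $\|w_*\|_X\le L\delta_K=L\varepsilon/n$. The first gives $\tilde F(\hat x)+Mw_*+C\alpha_*=0$ for some $\alpha_*\in\mathcal S$.

The vector $R(x_r)$ is a remainder plus a free vector of norm at most $L/n$, so $\|R(x_r)\|_Y\le L/n$. Summing (9) from $r$ to $T$, and using Lemmas 4 and 5(b), gives $\|\tilde F(\hat x)\|_Y\le L/n$. Lemma 5(e) now bounds $\alpha_*$, and (25) completes the proof of (24). ∎

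We can now prove the main result.

**Theorem 1.** *Suppose that Assumption 1 holds, $\kappa=c/100$, and $b$ is a sufficiently large constant. Then, w.h.p., Algorithm 1 returns a point satisfying (7), and Newton's iteration from that point converges quadratically to a nonsingular root of $F$.*

*Proof.* Call a trial *good* if the following conditions hold.

- It is not abandoned.
- At the last scale, $\|z_i\|=O(\delta_i\sqrt\theta)$ and $\operatorname{rank}\Pi_i=O(k)$ for $0\le i\le K$.
- The trace bound in (15), Lemma 5(b) and Lemma 6 hold.

Each trial is good w.h.p. This event, together with $z_i$, $\Pi_i$ and $\tilde F$, depends on the $\gamma_i$ only through the vectors $(I-\Pi_i)\gamma_i$. Call a good trial *matched* if

$$\|\delta_i\Pi_i\gamma_i+z_i\|\le\varepsilon^2n^{-3/2}\qquad(0\le i\le K).\tag{26}$$

*A matched trial succeeds.* By (6),

$$F(x)-\tilde F(x)=\sum_i(\delta_i\Pi_i\gamma_i+z_i)+\bar q^{-1/2}\sum_i\delta_iW_i(x-\bar x).$$

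By Lemma 1, the $W_i$ are independent of $M$. So, by (17) and a union bound over the trials, the linear part has $X\to Y$ norm at most $L/\sqrt n$ in every good trial. Also, $\|\hat x-\bar x\|_X$ and $\|V\alpha_*\|_X$ are at most $L/n$. In a matched trial, (22)–(24) therefore hold with $F$ and $J(\hat x)$ in place of $\tilde F$ and $\tilde J$.

Consider the convex set

$$\mathcal D=\{\hat x+tV\alpha_*+v:\ 0\le t\le1,\ \|v\|_X\le\varepsilon^{3/4}/n\}.$$

On $\mathcal D$, we have $\|x-\hat x\|^2\le L\varepsilon^{3/2}/n$. By (22) and (G3),

$$\|J(x)-J(\hat x)\|_{X\to Y}\le L\varepsilon^2+L\varepsilon^{3/4}+O(n\|x-\hat x\|^2)\le L\varepsilon^{3/4}.$$

Hence $\Phi(x)=x-J(\hat x)^{-1}F(x)$ has Lipschitz constant $L\varepsilon^{1/4}\le1/2$ on $\mathcal D$ in the $X$-norm, for large $b$. By (22)–(24) and Taylor's formula,

$$\|\Phi(\hat x+tV\alpha_*)-\hat x-V\alpha_*\|_X\le L\varepsilon/n+L\varepsilon^{3/2}/n\le\varepsilon^{3/4}/(2n).$$

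Thus $\Phi$ maps $\mathcal D$ into itself, and its iterates converge to a root at rate $1/2$. On $\mathcal D$, $\|J(x)^{-1}\|\le Ln\varepsilon^{-1/2}$. So (7) holds after $\lceil\ln^2n\rceil$ iterations.

*Some trial is matched.* The points $\bar x$ of all the trials depend only on $Z^\circ$ and the seeds. Fix one trial, and let $E$ be the span of the points $\bar x$ of the earlier trials.

Let $d$ be the sum of the null steps in Step 1 of this trial. Then $\|d\|\asymp1$ and $\bar x^Td=\|d\|^2$. Given the past, each direction in $d$ is uniform on the unit sphere of a subspace, whose dimension is at least $n^{4/5}$ w.h.p. Since $\dim E\le N$, we have $\|P_Ed\|=o(1)$ w.h.p. Consequently, $\operatorname{dist}(\bar x,E)\ge\|d\|/2$.

Condition on $Z^\circ$, all seeds and fillers, and the restrictions $W_i|_E$. Then

$$\gamma_i=\gamma_i'+\rho\gamma_i'',$$

where $\gamma_i'$ is known and the $\gamma_i''$ are independent standard vectors. The number $\rho=\operatorname{dist}(\bar x,E)/\sqrt{\bar q}$ is bounded below w.h.p.

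The projection $\Pi_i$ does not depend on $W_i$. Hence, w.h.p., $\|\Pi_i\gamma_i'\|=O(\sqrt\theta)$ for all $i$. Add this bound and the lower bound on $\rho$ to the definition of a good trial.

Reveal the vectors $(I-\Pi_i)\gamma''_i$ in order. They decide whether the trial is good, and the vectors $\Pi_i\gamma_i''$ remain independent and Gaussian. In a good trial, (26) asks each $\sqrt n\,\Pi_i\gamma_i''$ to fall in a ball in a space of dimension $O(k)$. The center has norm $O(\sqrt k)$, and the radius is at least a negative power of $\ln n$. Since $k\le\sqrt{\ln n}$, the conditional probability is at least

$$\exp(-O(Kk\ln\ln n))\ge\pi_n:=\exp(-\ln^{0.6}n).$$

By Markov's inequality, at least $N/2$ trials are good w.h.p. Successive conditioning gives

$$\mathbb E\big[\mathbf 1_{\text{no trial is matched}}\,(1-\pi_n)^{-\#\text{good trials}}\big]\le1.$$

The probability that no trial is matched is therefore at most $o(1)+e^{-\pi_nN/2}=o(1)$.

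At any point satisfying (7), (G3) gives $\|J^{-1}\|^2\,\|F\|\,\sup\|D^2F\|=O(1/n)$, with the supremum taken over a unit ball around the point. The Newton–Kantorovich theorem [20] gives quadratic convergence to a nonsingular root when this product is below $1/2$ and the first Newton step is shorter than $1/2$. Both conditions hold here. ∎

**Corollary 1.** *Fix $g>1$. W.h.p., Algorithm 1 returns a point from which Newton's iteration for the May–Wigner system (2) converges quadratically to a root.*

*Proof.* We may take $G(x)=e^{-\|x\|^2/2}Z(x)$. The left side of (2) is then $ge^{-\|x\|^2/2}F(x)$, with $F$ as in (MW). The bounds (7) and (G3) carry over up to constant factors. ∎

**Corollary 2.** *Fix $p\ge2$. W.h.p., Algorithm 1 yields a point from which Newton's iteration for the square polynomial system (3) converges quadratically to a real root.*

*Proof.* Let $\nu=\ln^{-4}n$. The field $Z(x)=n^{-1/2}\nu^{p/2}f(x/\sqrt\nu)$ is as in (KSS). Newton's iteration is invariant under this scaling. ∎

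## 4. Computational Cost

We now remove the derivatives. The model of computation has exact real arithmetic with elementary functions, exact function values and Gaussian sampling. A matrix product, a linear solve or a singular value decomposition of order at most $n$ counts as one dense matrix operation.

**Theorem 2.** *Under the hypotheses of Theorem 1, there is a difference increment, depending only on $n$ and the model, for which the conclusion remains true when all Jacobians are replaced by forward differences. In the conclusion, the last bound in (7) is replaced by $2n^2$. The resulting method uses*

$$n\exp(O(\ln^{2/3}n))$$

*evaluations of $F$ and $\exp(O(\ln^{2/3}n))$ dense matrix operations.*

*Proof.* Each trial uses at most $L$ Jacobians, function values and dense matrix operations. A forward-difference Jacobian costs $n+1$ evaluations, and there are $N$ trials. This gives the counts.

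Fix $n$, the field and the seeds, and consider a matched trial. Every matrix $A_j$ used in a spectral projection has a conditional density. For $j=r$, this holds because $C$ is $\mathcal H_{r-1}$-measurable by (20). Almost surely, therefore, no singular value equals a threshold. W.h.p., the tests for abandonment are passed strictly by (14), and (7) is strict.

Thus Step 0 and this trial depend continuously on the supplied Jacobians near their exact values. The trial still succeeds for all sufficiently small increments. By dominated convergence, a deterministic increment below $n^{-5}$ reduces the success probability by at most $1/n$.

By (G3), the error of such a difference Jacobian is $O(n^{-9/2})$. Any point that passes the approximate test therefore satisfies $\|J(x)^{-1}\|\le2n^2$, and the Newton–Kantorovich theorem applies as before. ∎

The result is asymptotic, and no numerical experiments are reported. The logarithmic factors are large, the method stores dense matrices, and we do not bound the numerical precision that it needs.

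## 5. Conclusion

The derivative-free residual methods of [1, 2] guarantee a root under a definiteness condition on the Jacobian. We have shown that two standard classes of large square random systems can be solved from function values without any such condition. They are the May–Wigner system (2), for every fixed $g>1$, and the real Kostlan–Shub–Smale system (3), for every fixed degree. In both cases, $n^{1+o(1)}$ evaluations suffice with probability tending to one. For (3), this gives a randomized solution of the square, fixed-degree case of Smale's 17th problem over the reals, in the high-probability sense of [14].

It remains open whether a root can be found as efficiently with $O(n)$ storage, and whether the result extends to fields with a gradient component.
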